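\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{exe}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\surw}{\operatorname{sur}_{\rm w}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Cw}{C^1_{\rm w}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\begin{document}
\begin{center}
{\large\sc Stability of slopes and smooth approximation\\
of metrically regular mappings}
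\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Let $F$ be a continuous mapping from an open subset of an
infinite-dimensional separable Banach space into a finite-dimensional normed
space. Replacing the strong slope by the weak slope in Ioffe's formula for the
modulus of surjection defines a \emph{weak modulus} of $F$. We first show that
it bounds, in the sense of $\Gamma$-convergence, the moduli of surjection of any
sequence of smooth mappings converging uniformly to $F$. We then construct a
sequence which attains this bound at every point. Here smooth means G\^ateaux
differentiable with weak$^*$ continuous derivative, or $C^k$ when the space has
a $C^k$ bump function. For locally Lipschitz $F$, the weak modulus is the least
of the weak slopes of the functions $y^*\circ F$, $\|y^*\|=1$.

\medbreak\noindent
\textbf{Keywords:} strong slope, weak slope, modulus of surjection, metric
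regularity, smooth approximation.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J52, 49J53, 46T20, 58E05.

\section{Introduction}
The first part of this paper deals with the stability of slopes under uniform
perturbations. Lassonde \cite[Theorem 5.1]{Las18}, continuing \cite{GL03}, proved
that the strong slope is stable under Wijsman convergence; for subdifferentials
under uniform convergence, see Deville \cite{Dev94}. Through Ioffe's slope
formula \cite{Iof00}, Lassonde's theorem applies to mappings. If smooth mappings
$F_n$ converge uniformly to $F$, then each point $x$ is a limit of points $x_n$
at which the modulus of surjection of $F_n'(x_n)$ is asymptotically at most that
of $F$ at $x$.

Is this estimate the best possible? In other words, is a metrically regular
mapping a uniform limit of smooth mappings which are just as regular? In general
it is not. We obtain a smaller bound $\surw F$ by using the weak slope of
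nonsmooth critical point theory in place of the strong slope
(Corollary~\ref{upper}).

The second and main part shows that there is no further obstruction
(Theorem~\ref{main} and Corollary~\ref{gamma}):
\emph{a continuous mapping $F$ from an open subset of an infinite-dimensional
separable Banach space into a finite-dimensional normed space is the uniform
limit of smooth mappings whose moduli of surjection $\Gamma$-converge to
$\surw F$.} Smoothness is understood in the G\^ateaux sense, with weak$^*$
continuous derivative, and can be taken to be $C^k$ when the space has a $C^k$
bump function. It follows that, in this setting, a locally Lipschitz system of
finitely many equations can be smoothed with a given modulus, up to an
arbitrarily small loss, as soon as each normalized linear combination of the
equations can be smoothed on its own (Corollary~\ref{separately}).

The closest earlier results concern approximation without critical points.
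Azagra and Cepedello Boiso \cite{AC04} showed that continuous mappings from
$\ell^2$ into $\R^m$ are uniform limits of $C^\infty$ submersions. Real functions
on other spaces are treated in \cite{HJ03,AJ07}, and mappings between Banach
spaces in \cite{ADG19}. These theorems hold for all continuous mappings and give
no lower bound for the modulus of surjection. We determine the best possible
lower bound; where it vanishes, our theorem asserts nothing. We borrow from
\cite{AC04,AJ07} the idea of adding new linear functionals on each new piece of
the space. Those papers then remove the remaining critical points by deleting
diffeomorphisms, which are not used here. We do not treat finite-dimensional or
nonseparable domains, nor infinite-dimensional targets.

\medbreak
{\it Notation.}
Throughout, $X$ is a real infinite-dimensional separable Banach space,
$\Omega\subset X$ is open, $Y=(\R^m,\|\cdot\|)$ with $m\ge1$, and
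$F:\Omega\to Y$ is continuous. The Euclidean norm $|\cdot|$ on $\R^m$ is scaled so
that $\|\cdot\|\le|\cdot|$. The scalar product $v\cdot y$ identifies $Y^*$ with
$(\R^m,\|\cdot\|_*)$, and $|\cdot|\le\|\cdot\|_*$. Closed balls are written
$B_\delta(x)$, and $d(x,E)$ is the distance from $x$ to $E$. A mapping on $X$ is
\emph{cylindrical} if it is a $C^\infty$ function of finitely many continuous
linear functionals.

\section{Slopes and moduli of surjection}
Let $f:\Omega\to\R$ be continuous. Its \emph{strong slope} \cite{DMT80} is
$$|\nabla f|(x):=\limsup_{x'\to x,\ x'\ne x}\frac{(f(x)-f(x'))^+}{\|x-x'\|}.$$
Its \emph{weak slope} $|df|(x)$ (\cite{DM94,CDM93}, see also \cite{Kat94,IS96}) is
the supremum of the $\sigma\ge0$ for which there are $\delta>0$ and a continuous
$\cH:B_\delta(x)\times[0,\delta]\to\Omega$ with
$$\|\cH(x',t)-x'\|\le t,\qquad f(\cH(x',t))\le f(x')-\sigma t.$$
The function $|df|$ is lower semicontinuous (lsc), and $|df|\le|\nabla f|$. Adding
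to $f$ a function which is $c$-Lipschitz near $x$ changes $|df|(x)$ by at
most~$c$.

The \emph{modulus of surjection} of a bounded linear operator $A$ with values in
$Y$ is
$$\sur A:=\sup\{\sigma\ge0: A(B_1(0))\supset B_\sigma(0)\}
=\min_{\|v\|_*=1}\|v\cdot A\|.$$
It is a $1$-Lipschitz function of $A$. Put $F_y:=\|F(\cdot)-y\|$ for $y\in Y$. The
modulus of surjection $\sur F(x)$, that is, the reciprocal of the modulus of
metric regularity of $F$ near $x$, is given by (see \cite{Iof00,ACL02})
$$\sur F(x)=\liminf_{\substack{(x',y)\to(x,F(x))\\ y\ne F(x')}}|\nabla F_y|(x').$$
This formula serves only to motivate the next definition.

\begin{defn}
The \emph{weak modulus of surjection} of $F$ at $x$ is
$$\surw F(x):=\liminf_{\substack{(x',y)\to(x,F(x))\\ y\ne F(x')}}|dF_y|(x').$$
\end{defn}

The function $\surw F$ is lsc and $\surw F\le\sur F$. For a real function,
$\surw f=\min\{|df|,|d(-f)|\}$.

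A continuous mapping $G$ between open subsets of Banach spaces is of class $\Cw$
if it is G\^ateaux differentiable and $(x,z)\mapsto G'(x)z$ is continuous. Such
mappings are locally Lipschitz and obey the chain rule. For values in $Y$, the
condition means that $G'$ is norm-to-weak$^*$ continuous. Every separable Banach
space has an equivalent norm which is $\Cw$ off the origin. It therefore has
Lipschitz $\Cw$ bump functions and $\Cw$ partitions of unity. If it has a $C^k$
bump function, $1\le k\le\infty$, then it has $C^k$ partitions of unity. See
\cite[Chapters II and VIII]{DGZ93} for these facts.

The word \emph{smooth} may be read throughout in either of two ways: as $\Cw$,
with no further assumption on $X$, or as $C^k$, provided $X$ has a $C^k$ bump
function.

\begin{lem}\label{gauge}
For every continuous $\lambda:\Omega\to(0,\infty)$ there is a $1$-Lipschitz $\Cw$
function $r$ on $X$, positive on $\Omega$ and zero elsewhere, with $r\le\lambda$
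and $\|r'\|\le\lambda$ on $\Omega$.
\end{lem}
\begin{proof}
Choose $1$-Lipschitz $\Cw$ functions $b_i:X\to[0,1]$, $i\ge1$, supported in
$\Omega$, such that the sets $\{b_i>0\}$ cover $\Omega$ and
$\lambda\ge\lambda_i$ on $\supp b_i$ for some $\lambda_i\in(0,1]$. Take
$r:=\sum2^{-i}\lambda_ib_i$.
\end{proof}

\begin{lem}\label{smoothslope}
Let $G:\Omega\to Y$ be smooth. Then $|dG_y|(x)\ge\sur G'(x)$ if $y\ne G(x)$, and
$|d(v\cdot G)|(x)\ge\sur G'(x)$ if $\|v\|_*=1$.
\end{lem}
\begin{proof}
Let $0<\sigma<\sur G'(x)$. Choose $z$ with $\|z\|\le1$ and
$G'(x)z=\sigma(y-G(x))/\|y-G(x)\|$. Since $G$ and $G'(\cdot)z$ are continuous,
$G_y(x'+tz)\le G_y(x')-(\sigma-o(1))t$ as $(x',t)\to(x,0^+)$. So the deformation
$\cH(x',t)=x'+tz$ gives $|dG_y|(x)\ge\sigma$. For the second inequality, choose $z$
with $v\cdot G'(x)z=-\sigma$ instead.
\end{proof}

\section{Stability of weak slopes with respect to uniform convergence}
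We use the following case of the quantitative deformation theorem.

\begin{fact}[{\cite[Theorem 2.11]{CDM93}}]\label{CDM}
Let $f$ be continuous on $B_{4\delta}(x_0)$, with $|df|>\sigma>0$ on
$B_{3\delta}(x_0)$. There is a continuous
$\eta:B_{2\delta}(x_0)\times[0,\delta]\to X$ such that $\|\eta(x,t)-x\|\le t$ and
$f(\eta(x,t))\le f(x)-\sigma t$.
\end{fact}

Deformations of different functions can be combined, provided that those used at
time $t$ belong to functions whose differences are small compared with $t$.

\begin{lem}\label{patch}
Let $U:=B_{4\delta}(x_0)$, let $Z$ be a metric space and let $f:U\times Z\to\R$ be
continuous. Let $(\psi_j)_{j\in\N}$ be a locally finite partition of unity on
$Z\times(0,\delta]$ with at most $n$ nonzero terms at each point. Suppose that
$f_j:U\to\R$ is continuous, that $|df_j|>\sigma>0$ on $B_{3\delta}(x_0)$, and that
$\sup_U|f_j-f(\cdot,z)|\le\theta t$ whenever $\psi_j(z,t)>0$. Then there is a
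continuous $\cH:B_\delta(x_0)\times Z\times[0,\delta]\to U$ with
$$\|\cH(x,z,t)-x\|\le t,\qquad f(\cH(x,z,t),z)\le f(x,z)-(\sigma-2n\theta)t.$$
\end{lem}
\begin{proof}
Let $\eta_j$ be given by Fact~\ref{CDM} for $f_j$. For $t>0$, obtain $\cH(x,z,t)$
from $x$ by applying the mappings $\eta_j(\cdot,t\psi_j(z,t))$ in increasing order
of $j$. Put $\cH(x,z,0):=x$. The displacements add up to at most $t$, so $\cH$ is
well defined and continuous. At most $n$ of the mappings have $\psi_j(z,t)>0$, and
each of these lowers $f(\cdot,z)$ by at least $\sigma t\psi_j(z,t)-2\theta t$.
\end{proof}

Here is the counterpart of \cite[Theorem 5.1]{Las18} for the weak slope. It is the
elementary half of the paper and may be known to specialists.

\begin{theorem}\label{stab}
If continuous functions $f_n$ converge to $f$ uniformly near $x$, there is a
sequence $x_n\to x$ with $\limsup_n|df_n|(x_n)\le|df|(x)$.
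\end{theorem}
\begin{proof}
By a diagonal argument, it suffices to show that $|df|(x)\ge\sigma$ whenever
$|df_n|>\sigma>0$ on a fixed ball $B_{4\delta}(x)$ for infinitely many $n$. We may
assume that the convergence is uniform on this ball. Take a partition of unity on
$(0,\delta]$ subordinate to the intervals $(2^{-j-1}\delta,2^{-j+1}\delta)$,
$j\ge0$. Given $\theta>0$, choose for each $j$ one of these $f_n$ within
$2^{-j-1}\delta\theta$ of $f$. Lemma~\ref{patch}, with $Z$ a point, gives
$|df|(x)\ge\sigma-4\theta$.
\end{proof}

\begin{cor}\label{upper}
If smooth mappings $F_n$ converge to $F$ uniformly near $x$, there is a sequence
$x_n\to x$ with $\limsup_n\sur F_n'(x_n)\le\surw F(x)$.
\end{cor}
\begin{proof}
Suppose that $\sur F_n'>\sigma$ on a fixed neighborhood of $x$ for infinitely
many $n$. Let $x'$ be near $x$ and $y\ne F(x')$. By Lemma~\ref{smoothslope}, for
the large ones among these $n$, the functions $\|F_n-y\|$ have weak slope greater
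than $\sigma$ on a fixed neighborhood of $x'$. Theorem~\ref{stab} gives
$|dF_y|(x')\ge\sigma$. Hence $\surw F(x)\ge\sigma$, and a diagonal argument
concludes.
\end{proof}

\section{Weak modulus and lifting of segments}
From here to the end of Section~\ref{constr}, we fix a continuous function
$\sigma$ with $0<\sigma<\surw F$ on $\Omega$, and a number $\alpha\in(0,1/10)$.
The hypothesis on $\surw F$ is used only through the following proposition.

\begin{prop}\label{lift}
Let $K\ge1$ and $b\in(0,1]$. There is a positive continuous function $\kappa_1$
on $\Omega$ such that, for every continuous $\kappa$ with $0<\kappa\le\kappa_1$:

{\rm(a)} the ball $B^p$ of center $p\in\Omega$ and radius
$3(K+1)\kappa(p)/\sigma(p)$ lies in $\Omega$, and
$(1+\alpha)^{-1}\le\sigma/\sigma(p)\le1+\alpha$ on $B^p$;

{\rm(b)} for every $y\in Y$ with $\|y\|=1$ there is a continuous
$\Gamma:\Omega\times[0,K]\to\Omega$ such that $\Gamma(p,\cdot)$ is a polygonal path
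starting at $p$, with speed at most $(1+\alpha)^2\kappa(p)/\sigma(p)$, and
$$\|F(\Gamma(p,s))-F(p)-s\kappa(p)y\|\le b\kappa(p).$$
\end{prop}
\begin{proof}
By the definition of $\surw F$ and a partition of unity, there is a positive
continuous $\kappa_0$ such that $|dF_z|(x)>\sigma(x)$ on the open set
$$W:=\{(x,z)\in\Omega\times Y:0<F_z(x)<\kappa_0(x)\}.$$
We first construct a continuous mapping $S$, defined on a neighborhood of
$W\times\{0\}$ in $W\times[0,\infty)$, such that
\begin{equation}\label{step}
\|S(x,z,t)-x\|\le(1+\alpha)t/\sigma(x),\qquad F_z(S(x,z,t))\le F_z(x)-t.
\end{equation}
Given $(x_0,z_0)\in W$, take a small $\delta>0$ and a ball $Z$ about $z_0$ with
$B_{4\delta}(x_0)\times Z\subset W$. Let $\theta>0$. The set $Z\times(0,\delta]$ has
covering dimension $m+1$. So it carries a locally finite partition of unity
$(\psi_j)$ with at most $m+2$ nonzero terms at each point, and there are $z_j\in Z$
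with $\|z-z_j\|\le\theta t$ whenever $\psi_j(z,t)>0$. Apply Lemma~\ref{patch} to
$f(x,z)=F_z(x)$ and $f_j=F_{z_j}$, with $\theta$ small, and rescale time. We obtain,
for $(x,z)$ near $(x_0,z_0)$ and small $t$, a deformation which lowers $F_z$ by at
least $t$ and moves $x$ by at most $t/c$, where the constant $c$ exceeds
$\sigma/(1+\alpha)$ near $x_0$. Now take a countable locally finite partition of
unity $(\theta_i)$ on $W$ subordinate to the domains of these local deformations.
Applying them in succession, for the times $\theta_i(x,z)t$, defines $S$.

Choose $\kappa_1$ so small that (a) holds and $\kappa(p)<\kappa_0$ on $B^p$. Put
$\delta(p):=b\kappa(p)/5$. On the set of $(p,x,z)$ with $x\in B^p$ and
$F_z(x)\le3\delta(p)$, choose a positive continuous function
$\tau\le\delta(p)$ with two properties. First, $S(x,z,t)$ is defined for $t\le\tau$
if $F_z(x)\ge\delta(p)$. Second, $\|x'-x\|\le2\tau/\sigma(x)$ implies $x'\in\Omega$
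and $\|F(x')-F(x)\|\le\delta(p)$.

Starting from $(x_0,z_0):=(p,F(p))$, define
$$\tau_n:=\tau(p,x_n,z_n),\qquad
\lambda_n:=\min\{1,(F_{z_n}(x_n)/\delta(p)-1)^+\},$$
$$x_{n+1}:=S(x_n,z_n,\lambda_n\tau_n),\qquad z_{n+1}:=z_n+\tau_ny,$$
where $x_{n+1}:=x_n$ if $\lambda_n=0$. Continue as long as
$s_n:=\sum_{i<n}\tau_i/\kappa(p)\le K$. By \eqref{step}, $x_{n+1}\in B^p$ and
$$F_{z_{n+1}}(x_{n+1})\le F_{z_n}(x_n)+(1-\lambda_n)\tau_n\le3\delta(p).$$
The process stops. Otherwise $\sum\tau_n<\infty$, so $(x_n,z_n)$ converges, and
$\tau_n$ tends to a positive limit, which is absurd.

Let $\Gamma(p,\cdot)$ be the polygonal path which is at $x_n$ at time $s_n$. Near
each $p$, finitely many vertices determine it on $[0,K]$, and they depend
continuously on $p$. Hence $\Gamma$ is continuous. The bound on the speed follows
from \eqref{step} and (a). For $s\in[s_n,s_{n+1}]$, the error in (b) is at most
$\delta(p)+F_{z_n}(x_n)+\tau_n\le5\delta(p)$.
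\end{proof}

\section{Convex profiles and standard mappings}\label{profiles}
The approximation will be built on an increasing sequence of sets, each lying
near a finite-dimensional subspace. Outside the current set, it is regular
because it varies quickly in $m$ directions transversal to that subspace. These
directions must be renewed at each step, and each renewal increases the uniform
error. The increase is offset by moving along the paths of
Proposition~\ref{lift}, for one small cap of the sphere of $Y^*$ at a time. The
functions $c_k$ below keep this account.

For $t\in\R^m$ write $\rho:=|t|$, and $\omega:=t/\rho$ if $t\ne0$. Choose vectors
$y_1,\dots,y_N$ with $\|y_k\|=1$, and $C^\infty$ functions $g_k\ge0$ on the
Euclidean unit sphere, such that
\begin{equation}\label{caps}
\sum_{k=1}^Ng_k=11N,\qquad
g_k(\omega)>0\ \Rightarrow\ \omega\cdot y_k\ge(1-\alpha)\|\omega\|_*.
\end{equation}
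Extend $y_k$ and $g_k$ periodically in $k$, and put
$$c_0:=0,\qquad c_{k+1}:=c_k+11-g_k,\qquad K:=\max_{k,\omega}g_k(\omega)/\alpha.$$
By \eqref{caps}, the sequence $(c_k)$ is periodic too.

Let $\Lambda\ge100$ be a large constant, depending only on $Y$ and $\alpha$. A
last condition on it will appear in Step~6 of Section~\ref{constr}. For large
$\Lambda$, the functions $\nu_k(t):=(\Lambda+c_k(\omega))\rho$ are sublinear,
$\frac32\Lambda$-Lipschitz and at least $\Lambda\rho/2$. Fix a convex $C^\infty$
function $j$ with $j(s)=s^+$ for $|s|\ge1/4$, and denote by
$s\vee s':=s'+j(s-s')$ the smoothed maximum. Put
$$\Psi_k:=(\nu_k\vee1)+\rho^2/2.$$
This function is $C^\infty$, with $\nabla^2\Psi_k\ge I$. Moreover
$|\nabla\Psi_k|\le2\Lambda$ for $\rho\le9$, and $\Psi_k=\nu_k+\rho^2/2$ for
$\rho\ge1/2$.

\begin{lem}\label{profile}
Let $\varpi=(w,\lambda,t_0,a)\in\R^m\times\R\times\R^m\times\R$ range over the set
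\begin{equation}\label{range}
|w|+2\Lambda|\lambda-1|\le1,\qquad |t_0|\le6,\qquad 1/9\le a\le3.
\end{equation}
There is a function $\Phi_k(t;\varpi)$, of class $C^\infty$ in all its variables,
whose derivatives in $t$ satisfy $\nabla^2\Phi_k\ge I/10$,
$|\nabla\Phi_k|\le2\Lambda$ for $\rho\le5$, and
$$\nabla\Phi_k=\begin{cases}
w+\lambda\nabla\Psi_k(t_0+at)&\text{if }\rho\le1/(8\Lambda),\\
\nabla\Psi_{k+1}+\nabla(\rho g_k(\omega))&\text{if }\rho\ge3/4.
\end{cases}$$
\end{lem}
\begin{proof}
Put
$$P(t):=w\cdot t+\frac\lambda a\bigl(\Psi_k(t_0+at)-\Psi_k(t_0)\bigr),\qquad
Q(t):=\nu_k(t)+11\rho+\frac{\rho^2}2-1.$$
Both are $2\Lambda$-Lipschitz for $\rho\le1$, so $Q\le P-1/2$ for
$\rho\le1/(8\Lambda)$. By the sublinearity of $\nu_k$, for $\rho\le1$,
$$P\le|w|\rho+\lambda(\nu_k+7.5\rho)\le\nu_k+9\rho.$$
Hence $Q\ge P+1/2$ for $3/4\le\rho\le1$. Take $\Phi_k:=P\vee Q$ for $\rho\le1$ and
$\Phi_k:=Q$ for $\rho\ge3/4$. The gradient of $P\vee Q$ is a convex combination of
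those of $P$ and $Q$. Its Hessian dominates the same combination of their
Hessians, which are at least $I/10$. Finally $Q-\Psi_{k+1}=\rho g_k-1$ for
$\rho\ge3/4$.
\end{proof}

We next fix two scales. Let $\eps:\Omega\to(0,\infty)$ be continuous. Norm
$Y\times\R$ by $[(w,\lambda)]:=|w|+2\Lambda|\lambda|$. Apply
Proposition~\ref{lift} with the above $K$, and with $b$ so small that $\|w\|\le b$
implies $|w|\le1/100$. By Lemma~\ref{gauge}, there is a positive
$\kappa\le\kappa_1$ with $10\Lambda\kappa<\eps$ and with $\|\kappa'\|/\sigma$ so
small that $2\Lambda|\kappa-\kappa(p)|\le\kappa(p)/100$ on each $B^p$. Put
$\mathbf F:=(F,\kappa)$. The paths of Proposition~\ref{lift} then satisfy
\begin{equation}\label{lifted}
\bigl[\mathbf F(\Gamma(p,s))-(F(p)+s\kappa(p)y,\ \kappa(p))\bigr]\le\kappa(p)/50.
\end{equation}
Call $(w,\lambda)$ \emph{accurate at $x$} if
$[(w,\lambda)-\mathbf F(x)]\le\kappa(x)/20$. This condition is convex.

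By Lemma~\ref{gauge} again, choose $r_0\le\kappa/(2\sigma)$ such that
$B_{r_0(x)}(x)\subset\Omega$ and $[\mathbf F-\mathbf F(x)]\le\kappa(x)/100$ on this
ball, for every $x\in\Omega$. Put
$$r:=Lr_0,\qquad h:=100m\Lambda,$$
where $L>0$ is a small constant. Then $r$ is $L$-Lipschitz and
$\sigma r\le L\kappa$.

From now on, the constants hidden in $O(\cdot)$ depend only on $Y$, $\alpha$ and
$\Lambda$. In particular, they do not depend on $L$ or on the step of the
construction. We take $L$ small enough for the finitely many estimates below. Call
$x'$ \emph{adjacent} to $x\in\Omega$ if $\|x'-x\|=O(r(x))$. For this it suffices
that $\|x'-x\|=O(r(x)+r(x'))$. Adjacent points satisfy
\begin{equation}\label{adj}
x'\in\Omega,\qquad r(x')=(1+O(L))r(x),\qquad
[\mathbf F(x')-\mathbf F(x)]\le\kappa(x)/100.
\end{equation}

\begin{defn}
A \emph{standard mapping of index $k$} is a mapping
$$H(x)=u(x)+\hat\kappa(x)\nabla\Psi_k(t(x)),\qquad
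t(x):=\frac{\ell x}{h\,\hat r(x)},$$
with the following data. The operators $e:(\R^m,|\cdot|)\to X$ and
$\ell:X\to(\R^m,|\cdot|)$ are bounded and linear, with $\ell e=I$ and $\|e\|\le2$.
The functions $u$, $\hat\kappa$ and $\hat r>0$ are cylindrical and invariant under
translations by $\ran e$.
\end{defn}

New directions are supplied by the next lemma.

\begin{lem}\label{fresh}
Let $E\subset X$ be a finite-dimensional subspace. Every closed subspace of finite
codimension contains another one, $Z$, whose quotient map $T:X\to X/Z$ satisfies
$\|Tv\|\ge\|v\|/2$ on $E$. For such a $Z$,
\begin{equation}\label{fibre}
\|x\|\le3d(x,E)+2\|Tx\|\qquad(x\in X),
\end{equation}
and there are linear operators $e^0:\R^m\to Z$ and $\ell:X\to\R^m$ with
$\|e^0\|\le1$, $\|\ell\|\le3m$, $\ell e^0=I$ and $\ell=0$ on $E$.
\end{lem}
\begin{proof}
Intersect the given subspace with the kernels of finitely many norm-one
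functionals which norm $E$ up to a factor $2$. For $v\in E$ we have
$\|x\|\le\|x-v\|+2\|Tv\|\le3\|x-v\|+2\|Tx\|$. Take an Auerbach basis $(z_i)$ of an
$m$-dimensional subspace of $Z$. By \eqref{fibre} and the Hahn--Banach theorem,
its coordinate functionals have extensions $z_i^*$ of norm at most $3$ which
vanish on $E$. Put $e^0t:=m^{-1/2}\sum t_iz_i$ and $\ell:=m^{1/2}(z_i^*)_i$.
\end{proof}

\section{Construction of the approximation}\label{constr}
A \emph{stage of index $k$} consists of a closed bounded set $A$ with
$\inf_Ar>0$, a $\Cw$ mapping $G:\Omega\to Y$, a standard mapping $H$ of index $k$,
a finite-dimensional subspace $E$ and a number $q\in[1,2)$, such that:
\smallbreak
(S1) $G=H$ on $\Omega\setminus A$;
\smallbreak
(S2) at each $x\in A$, the pair $(u(x),\hat\kappa(x))$ is accurate, and
$$d(x,E)\le q\,r(x),\qquad r(x)/2\le\hat r(x)\le2r(x),\qquad|t(x)|\le5;$$

(S3) $|G-F|\le10\Lambda\kappa$ and $\sur G'\ge(1-10\alpha)\sigma$ on $A$.

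\begin{prop}\label{induction}
Let $(A,G,\bar H,E,q)$ be a stage of index $k$ and let $x_k\in\Omega$. There is a
stage of index $k+1$ whose set contains $A\cup B_{r(x_k)/2}(x_k)$ and whose mapping
agrees with $G$ on $A$.
\end{prop}
\begin{proof}
Denote the data of $\bar H$ by $\bar e,\bar\ell,\bar u,\bar\kappa,\bar r$, and put
$U:=B_{r(x_k)/2}(x_k)$. We may assume that $\ran\bar e\subset E$.

\medbreak\noindent
\emph{Step 1: a finite-dimensional family of paths.}
Choose $Z$ and $T:X\to V:=X/Z$ as in Lemma~\ref{fresh}, in such a way that
$\bar\ell,\bar u,\bar\kappa,\bar r$ factor through $T$. We regard these four also
as functions on $V$. Put
$$A^+:=\bigcup_{x\in A}B_{13m\,r(x)}(x),\qquad D:=\overline{T(A^+)}.$$
The set $D$ is compact. By \eqref{fibre}, two points of $A^+$ with sufficiently
close images under $T$ are adjacent. Patch finitely many affine sections of $T$,
passing through points of $A^+$, by a partition of unity on $V$ which is fine near
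$D$. This gives a $C^\infty$ mapping $p:V\to X$ with finite-dimensional range, such
that $Tp(\xi)=\xi$ and $p(Tx)$ is adjacent to $x$ for $x\in A^+$. In particular,
$p(D)$ is a compact subset of $\Omega$.

Let $\Gamma$ be given by Proposition~\ref{lift} for $y=y_k$. Choose $\eta>0$ with
$r\ge10\eta$ on $A\cup U\cup\Gamma(p(D)\times[0,K])$. There is a $C^\infty$ mapping
$\gamma:V\times\R\to X$ with finite-dimensional range such that
$\gamma(\xi,0)=p(\xi)$ and, on $D\times[0,K]$,
\begin{equation}\label{gam}
\|\gamma(\xi,s)-\Gamma(p(\xi),s)\|<\eta,\qquad
\|\partial_s\gamma(\xi,s)\|<(1+\alpha)^3\frac{\kappa(p(\xi))}{\sigma(p(\xi))}.
\end{equation}
Indeed, smooth the paths $\Gamma(p(\xi_j),\cdot)-p(\xi_j)$, for $\xi_j$ in a fine
finite net of $D$, keeping their origin at $0$ and their bound on the speed.
Patch them by a partition of unity in $\xi$, and add $p(\xi)$.

Choose also $C^\infty$ functions $\tilde F$ and $\tilde\kappa>0$ on $V$, so close to
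$F\circ p$ and $\kappa\circ p$ on $D$ that $\kappa\circ p<(1+\alpha)\tilde\kappa$
there and
\begin{equation}\label{tilde}
|\tilde F-F\circ p|+(2\Lambda+K|y_k|)\,|\tilde\kappa-\kappa\circ p|
<(\kappa\circ p)/200\quad\text{on }D.
\end{equation}

\medbreak\noindent
\emph{Step 2: new directions.}
Let $E'$ be a finite-dimensional subspace containing $E$, $x_k$ and the range of
$\gamma$. Apply Lemma~\ref{fresh} to $E'$ to get $Z'\subset Z$, its quotient map
$T'$, and operators $e^0$ and $\ell$. Put
$$e:=\tfrac12\bar e+e^0,\qquad \pi:=I-e\ell.$$
Then $\|e\|\le2$, $\ell e=I$ and $\bar\ell e=I/2$, and $\pi$ projects onto
$\ker\ell\supset E'$. The functions $\bar u,\bar\kappa,\bar r$ are invariant under
$\ran e$.

Choose an injective linear $J:V\times\R\to Z\cap\ker\ell$ whose range meets
$E'+\ran e$ only at $0$. Scale it so that $\|J(\xi,s)\|\le\eta$ on $D\times[0,K]$
and so that $\Theta:=\gamma+J$ still satisfies \eqref{gam}. Let
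$(M_1,M_2):X\to V\times\R$ be a bounded linear left inverse of $J$ which vanishes
on $E'+\ran e$. Thus
\begin{equation}\label{memory}
M_1\Theta(\xi,s)=\xi,\quad M_2\Theta(\xi,s)=s,\quad T\Theta(\xi,0)=\xi,\quad
\ell\Theta=0,\quad M_i\pi=M_i.
\end{equation}
Put $E'':=E'+\ran e+\ran J$.

The function $w\mapsto\inf_{v\in E'}(r(v)+2L\|w-T'v\|)$ on $X/Z'$ is nonnegative and
$2L$-Lipschitz, and it takes the value $r(v)$ at $T'v$ for $v\in E'$. Mollify it,
add $\eta/2$ and compose with $T'\pi$. We obtain a positive $O(L)$-Lipschitz
cylindrical function $\hat r$, invariant under $\ran e$, with
\begin{equation}\label{rhat}
|\hat r(x)-r(x)|\le\eta+O(L)\,d(x,E').
\end{equation}
Put $t=t(x):=\ell x/(h\hat r(x))$, with $\rho$ and $\omega$ as before. On $A\cup U$
we have $d(x,E')\le2r(x)$, hence $|\ell x|\le6m\,r(x)$ and
\begin{equation}\label{onA}
\|x-\pi x\|\le12m\,r(x),\qquad\rho\le12m/h<1/(8\Lambda).
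\end{equation}

\medbreak\noindent
\emph{Step 3: the new set.}
For $i=1,\dots,4$, let $\chi_i$ be a $C^\infty$ function of $\rho$, equal to $0$ for
$\rho\le i$ and to $1$ for $\rho\ge i+1$, with $0\le\chi_i'\le2$. Let
$\mu\in(0,\eta]$ be a small number, to be fixed below. To $x\in\Omega$ attach
$$s:=\chi_3\,g_k(\omega)/\alpha\in[0,K],\qquad R:=(1-\chi_1)r(x)+\chi_1\mu,$$
$$x^\circ:=\pi x-\Theta(M_1x,s)+\Theta(M_1x,0),$$
and the \emph{label} $(\xi,\zeta)$ given by
$$\xi:=Tx^\circ,\qquad\zeta:=(x^\circ-\Theta(\xi,0))/R\ \in Z\cap\ker\ell.$$
All of these are $\Cw$ functions of $x$, and
\begin{equation}\label{recover}
x=\Theta(\xi,0)+R\zeta+\Theta(M_1x,s)-\Theta(M_1x,0)+h\hat r(x)\,et.
\end{equation}
As $\rho$ grows from $1$ to $2$, a point with a fixed label is drawn towards the
finite-dimensional section. As $\rho$ grows from $3$ to $4$, it travels along one
of the paths.

For $x\in A$, the label is $\xi=T\pi x$, $\zeta=(\pi x-\Theta(\xi,0))/r(x)$, which
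does not depend on $\mu$. By \eqref{onA}, $B_\eta(\xi)\subset D$ and $p(\xi)$ is
adjacent to $x$. Hence $\|\zeta\|=O(1)$, and $d(\zeta,E'')\le q$ by (S2). Define, as
functions of $\xi$,
$$w:=(\bar u-\tilde F)/\tilde\kappa,\qquad\lambda:=\bar\kappa/\tilde\kappa,\qquad
t_0:=\bar\ell/(h\bar r).$$
For $x\in A$, both $(\bar u,\bar\kappa)(\xi)$ and $(\tilde F,\tilde\kappa)(\xi)$ are
accurate at $x$, so $|w|+2\Lambda|\lambda-1|\le1/9$. Also
$t_0=(\bar\ell x-\ell x/2)/(h\bar r(x))$, so $|t_0|\le5.5$.

We can therefore choose a $\Cw$ function $\varphi:V\times X\to[0,1]$, equal to $1$
near the labels of the points of $A$, and a number $q'\in(q,2)$, such that on
$\supp\varphi$
\begin{equation}\label{supp}
\begin{gathered}
\xi\in D,\qquad\|\zeta\|=O(1),\qquad d(\zeta,E'')\le q',\\
|w|+2\Lambda|\lambda-1|<1,\qquad|t_0|<6,\qquad
1/3\le\bar r(\xi)/r(p(\xi))\le3.
\end{gathered}
\end{equation}
Let $\psi:X\to[0,1]$ be a $\Cw$ function, equal to $1$ near the compact set
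$\mathcal K:=\Theta(D\times[0,K])$ and supported within distance $\eta$ of it. Put
$$\cB:=\{x\in\Omega:\rho\le4,\ (\xi,\zeta)\in\supp\varphi\},\qquad
\cC:=\{x\in X:\rho\le5,\ \pi x\in\supp\psi\}.$$
On $\mathcal K$ we have $r\ge9\eta$ and $\hat r\le2r$. Since
$x-\pi x=h\hat r(x)et$ and $\hat r$ is $O(L)$-Lipschitz, each $x\in\cC$ is adjacent
to the points of $\mathcal K$ nearest to $\pi x$. Consider the pair
$$u^\sharp(x):=\tilde F(M_1x)+\tilde\kappa(M_1x)(M_2x)\,y_k,\qquad
\kappa^\sharp(x):=\tilde\kappa(M_1x),$$
which depends only on $\pi x$. By \eqref{lifted}, \eqref{adj} and
\eqref{gam}--\eqref{memory}, it is accurate at every $x\in\cC$, provided
$\supp\psi$ is close enough to $\mathcal K$. Fix such a $\psi$.

If $x\in\cB$ and $\rho\ge2$, then $R=\mu$ and $M_1x=M_1x^\circ=\xi+\mu M_1\zeta$. So
$M_1x-\xi$ and $\pi x-\Theta(\xi,s)$ tend to $0$ with $\mu$, uniformly in such $x$.
Fix $\mu$ so small that, for such $x$, we have $\|\pi x-\Theta(\xi,s)\|\le\eta$,
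$\psi=1$ near $\pi x$, and
\begin{equation}\label{speed}
\sigma(p(\xi))\,\|\partial_s\Theta(M_1x,s)\|\le(1+\alpha)^4\kappa^\sharp(x),\qquad
\tilde\kappa(\xi)\le2\kappa^\sharp(x).
\end{equation}
Every $x\in\cB$ is now adjacent to $\Theta(\xi,s)$; for $\rho\le2$ this follows from
\eqref{recover}, where $s=0$.

Put $A':=\cB\cup\cC\cup U$. This set contains $A$, because $A\subset\cB$. It is
bounded, $r\ge5\eta$ on it, and it is closed. On $A'$ we have $\rho\le5$ and
$d(x,E')=O(r(x))$, so \eqref{rhat} gives $|\hat r-r|\le r/4$. Finally,
$$d(x,E'')\le q'r(x)\qquad(x\in A').$$
Indeed, on $\cB$ formula \eqref{recover} gives
$d(x,E'')=R\,d(\zeta,E'')$, and $R\le r(x)$. On $\cC$ we have $d(x,E'')\le\eta$, and
on $U$ we have $d(x,E'')\le r(x_k)/2$.

\medbreak\noindent
\emph{Step 4: the new mappings.}
By \eqref{fibre} for $E'$ and $T'$, two points of $A'$ whose images under $T'\pi$
differ by at most $\eta$ are adjacent. Let $\cB_0:=\cB\cap\{\rho\le3\}$; on this
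set $\xi=T\pi x$. Since $Z'\subset Z$, the point $T\pi x$ is a linear function of
$T'\pi x$. It follows that $(\tilde F,\tilde\kappa)(T\pi x)$ is accurate at each
$x\in A'$ for which $T'\pi x$ is sufficiently near $T'\pi(\cB_0)$. Patch this pair
with constants $\mathbf F(x')$, $x'\in A'$, by a fine partition of unity on $X/Z'$.
We obtain a $C^\infty$ function $(u,\hat\kappa)$ of $T'\pi x$ which is accurate at
every point of $A'$ and equals $(\tilde F,\tilde\kappa)(T\pi x)$ near $\cB_0$. Put
$$H:=u+\hat\kappa\nabla\Psi_{k+1}(t),\qquad
H^\sharp:=u^\sharp+\kappa^\sharp\nabla\Psi_{k+1}(t).$$
Then $H$ is standard of index $k+1$, and (S2) holds for $A'$, $H$, $E''$ and $q'$.
By accuracy,
\begin{equation}\label{swap}
|H^\sharp-H|\le\kappa/10\quad\text{on }\cC.
\end{equation}

Let $a:=\hat r(x)/(2\bar r(\xi))$ and $\varpi:=(w,\lambda,t_0,a)$. By \eqref{supp},
$\varpi$ lies in the interior of the set \eqref{range} when $x\in\cB$ and
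$\rho\le1$. For $\rho\ge3/4$, the function $\Phi_k$ does not depend on $\varpi$. So
we can define a $\Cw$ mapping on $\Omega$ by
\begin{equation}\label{new}
\begin{aligned}
\tilde G:=H&+(\chi_2-\chi_4)\,\psi(\pi x)\,(H^\sharp-H)\\
&+(1-\chi_3)\,\varphi(\xi,\zeta)\,\tilde\kappa(\xi)\,
\bigl(\nabla\Phi_k(t;\varpi)-\nabla\Psi_{k+1}(t)\bigr),
\end{aligned}
\end{equation}
the last term being $0$ outside $\cB$. Clearly $\tilde G=H$ outside $A'$. Near $A$,
\eqref{onA} and Lemma~\ref{profile} give
$$\tilde G=\tilde F(\xi)+\tilde\kappa(\xi)\bigl(w+\lambda\nabla\Psi_k(t_0+at)\bigr)
=\bar u+\bar\kappa\,\nabla\Psi_k\Bigl(\frac{\bar\ell\pi x+\ell x/2}{h\bar r}\Bigr)
=\bar H.$$
The mapping of the new stage is $G+\tilde G-\bar H$. It equals $G$ near $A$, and it
equals $\tilde G$ on the open set $\Omega\setminus A$. Thus (S1) holds. The three
terms of \eqref{new} give
$|\tilde G-F|\le3\Lambda\kappa+\kappa/10+5\Lambda\kappa$ on $A'$.

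It remains to estimate $\sur\tilde G'(x)$ for $x\in A'$. Given $v$ with
$\|v\|_*=1$, it suffices to find $\dot x\in X$ with
\begin{equation}\label{goal}
v\cdot\tilde G'(x)\dot x>(1-10\alpha)\,\sigma(x)\|\dot x\|.
\end{equation}
Below, $r$, $\kappa$ and $\sigma$ are evaluated at $x$.

\medbreak\noindent
\emph{Step 5: test directions.}
For $\tau\in\R^m$ and $z\in\ker\ell$, the vector
$$\dot x:=z+h\,e\bigl(\hat r(x)\tau+(\hat r'(x)z)\,t\bigr)$$
satisfies $\pi\dot x=z$, $t'(x)\dot x=\tau$ and
$\|\dot x\|\le(1+O(L))\|z\|+O(r|\tau|)$. Given $\tau$, we choose $z$ and a number
$\dot s$ as follows.

(i) If $x\notin\cB$, take $z:=0$ and $\dot s:=0$. The last term of \eqref{new}
vanishes near $x$.

(ii) If $x\in\cB$ and $\rho\le2$, take $\dot s:=0$ and $z:=c\zeta$, where the real
number $c$ solves $c=R'(x)\dot x$. This is a linear equation of the form
$c=O(L)c+O(r|\tau|)$, so it has a solution $c=O(r|\tau|)$. The derivatives of $\xi$
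and $\zeta$ along $\dot x$ vanish, and hence so do those of $u$ and $\hat\kappa$.
The second term of \eqref{new} vanishes to first order at $x$.

(iii) If $x\in\cB$ and $\rho>2$, let $\dot s$ be the derivative of $s$, as a
function of $t$, in the direction $\tau$, and take
$z:=\dot s\,\partial_s\Theta(M_1x,s)$. By \eqref{memory}, $M_1\dot x=0$ and
$M_2\dot x=\dot s$. So the derivatives of $x^\circ$, $\xi$, $\zeta$ and
$\kappa^\sharp$ along $\dot x$ vanish, and that of $u^\sharp$ is
$\dot s\kappa^\sharp y_k$. If $\rho\le3$, then $\dot s=0$ and $z=0$. If $\rho>3$,
the first two terms of \eqref{new} add up to $H^\sharp$, to first order at $x$.

In case (iii), $x$ is adjacent to $\Gamma(p(\xi),s)$ and so belongs to
$B^{p(\xi)}$. Hence \eqref{speed} gives, in all three cases,
\begin{equation}\label{cost}
\sigma\|\dot x\|\le(1+\alpha)^6\kappa^\sharp|\dot s|+O(L\kappa|\tau|).
\end{equation}

\medbreak\noindent
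\emph{Step 6: proof of \eqref{goal}.}
Suppose first that $\rho\le1$. In case (ii), the only component of $\varpi$ which
varies along $\dot x$ is $a$, and its derivative is $O(L|\tau|)$. So, with
$\varphi=0$ in case (i),
$$\tilde G'(x)\dot x
=\hat\kappa\bigl((1-\varphi)\nabla^2\Psi_{k+1}+\varphi\nabla^2\Phi_k\bigr)\tau
+O(L\kappa|\tau|).$$
For $\tau=v$ we get $v\cdot\tilde G'(x)\dot x\ge\kappa|v|^2/20$, whereas
$\sigma\|\dot x\|=O(L\kappa)$. This gives \eqref{goal}.

Suppose now that $1\le\rho\le5$. Then
$\nabla\Psi_{k+1}=\Lambda\omega+\nabla(\rho c_{k+1})+t$ and
\begin{equation}\label{deriv}
\begin{aligned}
\tilde G'(x)\dot x={}&\kappa^\flat\nabla^2\Psi_{k+1}\,\tau
+(\chi_2'-\chi_4')(\omega\cdot\tau)\,\psi\,(H^\sharp-H)\\
&+\dot s\kappa^\sharp y_k
+\varphi\,\tilde\kappa(\xi)\,
\partial_\tau\bigl((1-\chi_3)\nabla(\rho g_k)\bigr).
\end{aligned}
\end{equation}
Here $\kappa^\flat$ is a convex combination of $\hat\kappa$ and $\kappa^\sharp$,
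and $|\kappa^\flat-\kappa|\le\kappa/100$ by accuracy. In the rest of the proof, $C$
denotes constants which depend only on $Y$ and $\alpha$, and \emph{not} on
$\Lambda$. Let $\beta>0$ be a small constant of the same kind. We may assume
$v\cdot\omega\ge0$. Put $v^\perp:=v-(v\cdot\omega)\omega$.

If $|v^\perp|<\beta$, take $\tau:=\omega$. Gradients of positively homogeneous
functions are constant along rays, so \eqref{deriv} becomes
$$\tilde G'(x)\dot x=\kappa^\flat\omega+(\chi_2'-\chi_4')\,\psi\,(H^\sharp-H)
+\dot s\kappa^\sharp y_k-\chi_3'\,\varphi\,\tilde\kappa(\xi)\nabla(\rho g_k).$$
This vector has norm at most $C\kappa$. Its second term has norm at most
$\kappa/5$, by \eqref{swap}. The last two terms occur only in case (iii), where
$\alpha\dot s=\chi_3'g_k\ge0$. Since $\omega\cdot\nabla(\rho g_k)=g_k$ and
$\|\omega\|_*\ge1$, we deduce from \eqref{caps} and \eqref{speed} that
$$\omega\cdot\tilde G'(x)\dot x\ge
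\kappa/2+(1-3\alpha)\kappa^\sharp\dot s\,\|\omega\|_*.$$
Now $|v-\omega/\|\omega\|_*|\le C\beta$. Hence, if $\beta$ is small enough,
$$v\cdot\tilde G'(x)\dot x\ge\beta\kappa+(1-3\alpha)\kappa^\sharp\dot s.$$
As $(1-3\alpha)(1+\alpha)^{-6}\ge1-10\alpha$, this and \eqref{cost} give
\eqref{goal}.

If $|v^\perp|\ge\beta$, take $\tau:=v^\perp/|v^\perp|$. The derivative of $\omega$
in this direction is $\tau/\rho$, and $|\dot s|\le C$. So \eqref{deriv} and
\eqref{cost} give
$$v\cdot\tilde G'(x)\dot x\ge(\Lambda\beta/10-C)\kappa,\qquad
\sigma\|\dot x\|\le C\kappa.$$
Thus \eqref{goal} holds as soon as $\Lambda>20C/\beta$. This is the last condition
on $\Lambda$. The constants have been fixed in the order $\alpha$, $\beta$,
$\Lambda$, $L$, independently of the stage.
\end{proof}

\begin{cor}\label{weakmain}
There is a $\Cw$ mapping $G:\Omega\to Y$ with $\|G-F\|<\eps$ and
$\sur G'\ge(1-10\alpha)\sigma$ on $\Omega$.
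\end{cor}
\begin{proof}
Let $(x_k)_{k\ge0}$ be dense in $\Omega$. Start with $A=\{x_0\}$, $E=\R x_0$ and
$q=1$. Take for $G=H$ the standard mapping of index $0$ with constant data
$F(x_0)$, $\kappa(x_0)$, $r(x_0)$, and with $e=e^0$ and $\ell$ from
Lemma~\ref{fresh}. This is a stage, by the first computation of Step~6 with
$z=0$ and $\varphi=0$. Proposition~\ref{induction} yields stages with increasing
sets $A_k$, and mappings $G_k$ such that $G_{k+1}=G_k$ on $A_k$. The interiors of
the balls $B_{r(x_k)/2}(x_k)\subset A_{k+1}$ cover $\Omega$. So the sequence $(G_k)$
is locally eventually constant, and its limit has the required properties by (S3).
\end{proof}

\section{Smooth approximation with optimal modulus}
We pass from $\Cw$ to $C^k$ by convolution along finite-dimensional subspaces.
This is a classical device in smooth approximation; compare \cite{Mou71}.

\beg{lem}\label{upgrade}
Assume that $X$ has a $C^k$ bump function. Let $G:\Omega\to Y$ be of class $\Cw$,
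and let $\sigma$ and $\eps>0$ be continuous, with $\sur G'>\sigma$. There is a $C^k$
mapping $\hat G$ with $\|\hat G-G\|<\eps$ and $\sur\hat G'>\sigma$.
\end{lem}
\begin{proof}
The unit sphere of $Y^*$ is compact, so $\sur G'(x)$ is the supremum of
$\sur(G'(x)|_E)$ over the finite-dimensional subspaces $E$. Hence there are balls
$B_{\delta_j}(x_j)$, $j\ge1$, whose interiors cover $\Omega$, finite-dimensional
subspaces $E_j$ and numbers $\gamma_j>0$ with the following properties. On
$B_{3\delta_j}(x_j)\subset\Omega$, the mapping $G$ is Lipschitz and, with
$A_j:=G'(x_j)|_{E_j}$,
$$\eps>\gamma_j,\qquad\sur A_j>\sigma+2\gamma_j,\qquad
\|G'(\cdot)|_{E_j}-A_j\|\le\gamma_j.$$
Consider convolution along $E_1+\dots+E_i$ with a $C^\infty$ probability density of
small support. It preserves the class $C^k$. The derivative of the result along
that subspace is bounded by a multiple of the supremum norm of the original
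function.

So there are $C^k$ functions $\varphi_i:X\to[0,1]$, equal to $1$ on
$B_{\delta_i}(x_i)$ and supported in $U_i:=B_{2\delta_i}(x_i)$, whose derivatives
along $E_1+\dots+E_i$ are bounded by constants $C_i$. Put
$$\eta_i:=2^{-i}\min_{j\le i}\gamma_j/(1+C_1+\dots+C_i).$$
Choose a density with very small support, and then convolve with it a sufficiently
good uniform $C^k$ approximation of $G$. This gives a $C^k$ mapping $G_i$, defined
near $U_i$, such that
$$\|G_i-G\|\le\eta_i\ \text{ on }U_i,\qquad
\|G_i'(\cdot)|_{E_j}-A_j\|\le\gamma_j+\eta_i\ \text{ on }U_i\cap U_j\quad(j\le i).$$
The functions $\theta_i:=\varphi_i\prod_{j<i}(1-\varphi_j)$ form a locally finite
partition of unity on $\Omega$. Put $\hat G:=\sum\theta_iG_i$. Given $x$, let $j$ be
the least index with $x\in\supp\varphi_j$. Then $\|\hat G(x)-G(x)\|\le\gamma_j$ and
$$\hat G'(x)=\sum_{i\ge j}\theta_i(x)G_i'(x)
+\sum_{i\ge j}(G_i(x)-G(x))\,\theta_i'(x).$$
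For $i\ge j$ we have $\|\theta_i'(x)|_{E_j}\|\le C_j+\dots+C_i$. Hence
$\|\hat G'(x)|_{E_j}-A_j\|\le2\gamma_j$, and $\sur\hat G'(x)>\sigma(x)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega$ be an open subset of an infinite-dimensional separable Banach space
$X$, let $Y\ne\{0\}$ be a finite-dimensional normed space, and let $F:\Omega\to Y$
be continuous. Let $\sigma:\Omega\to\R$ and $\eps:\Omega\to(0,\infty)$ be
continuous, with $\sigma<\surw F$, and let $\theta\in(0,1)$. Then there is a $\Cw$
mapping $G:\Omega\to Y$ such that
$$\|G(x)-F(x)\|<\eps(x)\quad\text{and}\quad\sur G'(x)>\theta\sigma(x)
\qquad(x\in\Omega).$$
If $X$ has a $C^k$ bump function, $1\le k\le\infty$, then $G$ can be taken of class
$C^k$.
\end{theorem}
\begin{proof}
The set $\Omega_1:=\{\surw F>0\}$ is open and contains the relatively closed set
$\{\sigma\ge0\}$. Since $\surw F$ is lsc, there is a positive continuous $\sigma_1$
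on $\Omega_1$ with $\sigma\le\sigma_1<\surw F$. Apply Corollary~\ref{weakmain} on
$\Omega_1$, with $\sigma_1$, $\eps/2$ and $1-10\alpha>\theta$. In the $C^k$ case,
apply Lemma~\ref{upgrade} afterwards. We get a smooth $G_1$ on $\Omega_1$ with
$\|G_1-F\|<\eps$ and $\sur G_1'>\theta\sigma_1$.

Let $G_2$ be any smooth mapping with $\|G_2-F\|<\eps$ on $\Omega$. Let
$\varphi:\Omega\to[0,1]$ be smooth, equal to $1$ near $\{\sigma\ge0\}$ and to $0$
near $\Omega\setminus\Omega_1$. Take $G:=\varphi G_1+(1-\varphi)G_2$.
\end{proof}

\begin{cor}\label{gamma}
For $F$ as in Theorem~\ref{main}, there are smooth mappings $F_n$ converging
uniformly to $F$ such that the functions $\sur F_n'(\cdot)$ $\Gamma$-converge to
$\surw F$. That is, for every $x\in\Omega$,
\begin{align*}
\liminf_n\sur F_n'(x_n)&\ge\surw F(x)\quad\text{for every sequence }x_n\to x,\\
\lim_n\sur F_n'(x_n)&=\surw F(x)\quad\text{for some sequence }x_n\to x.
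\end{align*}
\end{cor}
\begin{proof}
Take continuous functions $\sigma_n<\surw F$ increasing pointwise to $\surw F$.
Apply Theorem~\ref{main} with $\sigma_n$, $\eps=1/n$ and $\theta=n/(n+1)$. If
$x_n\to x$, then $\liminf_n\sur F_n'(x_n)\ge\sigma_j(x)$ for every $j$. This is the
first assertion. The second follows from it and Corollary~\ref{upper}.
\end{proof}

Let $\sigma>0$ be a constant. Say that $F$ is \emph{smoothable with modulus
$\sigma$} if it is the uniform limit of smooth mappings $F_n$ with
$\liminf_n\inf_\Omega\sur F_n'\ge\sigma$. Corollary~\ref{upper} and
Theorem~\ref{main} give the following characterization.

\begin{cor}\label{closure}
A mapping $F$ as in Theorem~\ref{main} is smoothable with modulus $\sigma$ if and
only if $\surw F\ge\sigma$ on $\Omega$.
\end{cor}

For Lipschitz mappings, the weak modulus has a dual description, parallel to the
formula for $\sur A$.

\begin{theorem}\label{scalar}
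Let $F$ be as in Theorem~\ref{main}, and Lipschitz near $x$. Then
$$\surw F(x)=\min_{\|v\|_*=1}|d(v\cdot F)|(x).$$
\end{theorem}
\begin{proof}
For $x'$ near $x$, the quantity $|d(v\cdot F)|(x')$ is lsc in $x'$ and Lipschitz in
$v$, uniformly in $x'$. So it is jointly lsc, and the minimum is attained.

Let $(F_n)$ be given by Corollary~\ref{gamma}, and let $\|v\|_*=1$. By
Theorem~\ref{stab} and Lemma~\ref{smoothslope}, there is a sequence $x_n\to x$ with
$$|d(v\cdot F)|(x)\ge\limsup_n|d(v\cdot F_n)|(x_n)\ge\liminf_n\sur F_n'(x_n)
\ge\surw F(x).$$

Conversely, let $\sigma>0$ be less than the minimum. By compactness,
$|d(v\cdot F)|>\sigma$ for all $\|v\|_*\ge1$, on an open neighborhood $U$ of $x$
where $F$ is Lipschitz. Choose norms $\|\cdot\|_n$ on $Y$, of class $C^1$ off the
origin, with $\|\cdot\|\le\|\cdot\|_n\le(1+1/n)\|\cdot\|$. Let $x'\in U$ and
$y\ne F(x')$, and let $v$ be the gradient of $\|\cdot\|_n$ at $F(x')-y$. Then
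$\|v\|_*\ge1$, and $\|F-y\|_n-v\cdot F$ has arbitrarily small Lipschitz constant
near $x'$. Hence $\|F-y\|_n$ has weak slope greater than $\sigma$ on
$U\cap\{F\ne y\}$. Letting $n\to\infty$, Theorem~\ref{stab} gives
$|dF_y|\ge\sigma$ on this set. Thus $\surw F(x)\ge\sigma$.
\end{proof}

\begin{cor}\label{separately}
Let $F$ be as in Theorem~\ref{main} and locally Lipschitz, and let $\sigma>0$. Then
$F$ is smoothable with modulus $\sigma$ if and only if each of the real functions
$v\cdot F$, $\|v\|_*=1$, is smoothable with modulus $\sigma$.
\end{cor}
\begin{proof}
By Corollary~\ref{closure} and Theorem~\ref{scalar}, both conditions mean that
$|d(v\cdot F)|\ge\sigma$ on $\Omega$ whenever $\|v\|_*=1$.
\end{proof}

The approximations of the functions $v\cdot F$ need not depend linearly, or even
continuously, on $v$. The last example shows that metric regularity is not
sufficient for smoothability, and that regularity in the sense of Clarke is not
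necessary.

\begin{exe}
Let $H$ be a real Hilbert space. Define a Lipschitz mapping from $H\times H$ into
the Euclidean plane by $F(0):=0$ and
$$F(x_1,x_2):=\frac{\bigl(\|x_1\|^2-\|x_2\|^2,\ 2\langle x_1,x_2\rangle\bigr)}
{(\|x_1\|^2+\|x_2\|^2)^{1/2}}.$$
Rotating the pair $(x_1,x_2)$ rotates $F$ by twice the angle. So every $v\cdot F$
with $|v|=1$ is obtained from the first component $f$ by an isometry. Off the
origin, $1\le\|f'\|\le2$.

1. Let $H=\R$. In complex notation $F(z)=z^2/|z|$, and $\sur F=1$ everywhere.
However, $|df|(0)=0$. Indeed, a small deformation which strictly decreases $f$
would carry a segment $\{0\}\times[-\delta,\delta]$ to a path in $\{f<0\}$ joining
the two components of this set. The same holds for $F$ regarded as a mapping on
$X=\R^2\times\ell^2$, independent of the last variable. So for any smooth $F_n$
converging uniformly to $F$, there are $x_n\to0$ with $\sur F_n'(x_n)\to0$.

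2. Let $H=\ell^2$. By \cite{Dug51}, there is a continuous mapping $P$ from $H$ onto
its unit sphere with $P(z)=z/\|z\|$ for $\|z\|\ge1/2$. Given $\theta\in(0,1/3)$ and
$t>0$, first replace $x_2$ by $x_2+\theta tP(x_2/(\theta t))$, which is nonzero. Then
follow the normalized negative gradient of $f$ for the time $(1-\theta)t$. Along
this flow $\|x_2\|$ increases, so the origin is avoided. The resulting deformation
lowers $f$ by at least $(1-3\theta)t$, whence $|df|\ge1$ everywhere. Therefore $F$
is a uniform limit of $C^\infty$ submersions $F_n$ with $\sur F_n'\ge1-1/n$ on the
whole space. Yet every $v\cdot F$ is even, so its Clarke subdifferential at the
origin contains $0$.
\end{exe}

\end{document}
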